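# On the Feedback Width of Datalog¬: Nearly Tight DNNF Bounds for Every Predicate Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback vertex sets bound the number of models of a Datalog¬ program, but a very large set of models may still have a small representation. For every predicate dependency graph, we determine the worst-case size of a decomposable circuit (DNNF) for the supported, stable, stable partial, or regular models, up to a polylogarithmic factor in the exponent. The answer is a graph parameter $w$, the feedback width, which depends on the semantics. If each intensional predicate has at most $N$ ground atoms, every program with the given graph has circuits of size $O(N3^{wN})$. For some monadic program with that graph and infinitely many $N$, size $2^{\Omega(wN/(\log^2 w\log\log w))}$ is necessary. No complexity hypothesis is used. Positive recursion separates stable from supported models, and a single odd cycle separates regular from stable models, each by an unbounded factor in the exponent. We also prove a conjecture of Trinh, Benhamou, Soliman and Fages: a finite ground program with an even feedback vertex set $U$ has at most $2^{|U|}$ regular models.

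**Keywords:** Datalog, stable model, regular model, dependency graph, feedback vertex set, model counting, knowledge compilation

## 1 Introduction

A Datalog¬ program combines recursion with default negation, and on a given database it may have many canonical models. These are the supported, stable, stable partial, or regular models, according to the semantics. A long-standing question is how much the dependency graph says about them. Positive cycles account for the difference between supported and stable models (Fages 1994), odd cycles for undefined atoms in regular models (You and Yuan 1994), and even cycles for multiplicity (Lin and Zhao 2004).

Trinh et al. (2025) studied this question through Boolean networks. Building on Aracena (2008) and Richard (2009), they considered a set $U$ of atoms meeting all even cycles. They obtained at most $2^{|U|}$ stable models and at most $3^{|U|}$ stable partial models, and conjectured the bound $2^{|U|}$ for regular models. These results leave two issues open. First, they concern the ground graph, which changes with the database. Second, the number of models says little about the difficulty of working with them: $n$ independent choices give $2^n$ models with a description of linear size.

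In this paper, we fix the *predicate* dependency graph, let the database grow, and ask how large a factorized description of all models must be. We measure this by the size of a circuit in decomposable negation normal form, or DNNF (Darwiche and Marquis 2002). Such circuits generalize lists of models and ordered decision diagrams, and compilation into them is a standard method for counting answer sets (Eiter et al. 2024). Quantifying over all programs with a given structure follows Papadimitriou and Yannakakis (1997).

The known structural methods use backdoors such as feedback vertex sets (Fichte and Szeider 2015), treewidth (Hecher 2022), or a combination of both (Dvořák et al. 2022). Darwiche (2020) showed that functional dependencies allow inference below treewidth in Bayesian networks. Hecher (2022) proved a lower bound for normal programs, which assumes the Exponential Time Hypothesis and concerns the worst graphs of a given treewidth. Lower bounds for *every* graph are known for constraint satisfaction (Marx 2010) and for circuits representing monotone CNFs or homomorphisms (Amarilli et al. 2020; Berkholz and Vinall-Smeeth 2023). There, treewidth is the relevant parameter. It is not the relevant one here, because only cycles create choices and information must follow the arcs.

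We obtain the following results.

1. **A Nearly Tight Classification.** For each graph and each of the four semantics, the feedback width $w$ gives the optimal exponent of DNNF size up to a factor $O(\log^2 w\log\log w)$ (Theorems 4.2 and 5.3). The lower bound is unconditional. It is attained by a monadic program whose rule length and extensional arities depend on the graph.
2. **A Dichotomy.** A class of graphs admits circuits of size $O(c^N)$, with one base $c$ for all its programs, exactly when its feedback width is bounded (Corollary 5.1).
3. **Separations between Semantics.** The exponent can be bounded for supported models and unbounded for stable models. It can also be bounded for stable and stable partial models and unbounded for regular models (Example 3.2).
4. **Numbers of Models.** We prove the conjectured bound on regular models. We also show that, for every graph, the feedback number gives the worst-case exponent of the number of models up to a polylogarithmic factor (Section 6).

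**Paper Structure.** Section 2 fixes notation and Section 3 defines feedback width. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats numbers of models, and Section 7 lists open questions.

## 2 Preliminaries

All graphs and programs are finite. A signed digraph may have loops, and arcs of both signs between the same vertices. Paths and cycles are directed and simple. A walk is *even* or *odd* according to its number of negative arcs, and *positive* if it has none. We write $\lg x=\log_2\max(x,2)$.

### 2.1 Ground Programs

A ground program $P$ consists of rules $r$ with a head atom, a positive body $b^+(r)$, and a negative body $b^-(r)$. Its atom dependency graph $\mathsf{adg}(P)$ has an arc of the corresponding sign from each body atom to the head.

An interpretation $I$ maps atoms to $\{0,\star,1\}$. We identify it with the pair $(T,T')$, where $T$ is the set of true atoms and $T'\supseteq T$ is the set of non-false atoms. We write $J\le_s I$ if $J$ agrees with $I$ wherever $I$ is not $\star$.

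The *equation* of an atom says that its value is the disjunction of the bodies of its rules, in Kleene's three-valued logic. A *supported model* is a two-valued solution of all equations, that is, a fixed point of the associated Boolean network.

For sets of atoms $A,X,Y$, let $F_A(X;Y)$ be the least $Z\subseteq A$ that contains the head of every rule $r$ with head in $A$ such that
$$b^-(r)\cap X=\emptyset\quad\text{and}\quad b^+(r)\subseteq Z\cup(Y\setminus A).$$
When $A$ contains all atoms, this is the least model $F(X)$ of the reduct of $P$ by $X$. We say that $(T,T')$ is *stable at* $A$ if
$$T\cap A=F_A(T';T)\quad\text{and}\quad T'\cap A=F_A(T;T').$$

The *stable partial models* are the fixed points of $\Psi(T,T')=(F(T'),F(T))$ (Przymusinski 1990; Denecker et al. 2000). They satisfy all equations. The two-valued ones are the *stable models*, and the $\le_s$-minimal ones are the *regular models*. We use $\sigma\in\{\mathsf{sp},\mathsf{st},\mathsf{ps},\mathsf{rg}\}$ for the supported, stable, stable partial, and regular semantics.

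Since $F$ is antitone, $\Psi$ is a $\le_s$-monotone map on interpretations. Iterating it gives the following fact.

> (†) If $\Psi(I)\le_s I$, then there is a stable partial model $J\le_s I$.

### 2.2 Programs with Databases

A Datalog¬ program $\Pi$ is function-free, and its predicates are extensional or intensional. It is *monadic* if all intensional predicates are unary. The *predicate dependency graph* $\mathsf{pdg}(\Pi)$ is defined like $\mathsf{adg}$, on the intensional predicates.

A database $D$ gives a domain and the extensional relations. Instantiating $\Pi$ and evaluating the extensional literals yields a ground program $\Pi(D)$. Throughout, $N\geq 1$ is the largest number of ground atoms of an intensional predicate. For monadic programs it is the domain size.

Let $G$ be a signed digraph with vertex set $V$. A *$G$-program* is a ground program whose atoms have *types* in $V$, such that every arc of its atom dependency graph maps to an arc of $G$ of the same sign. If $\mathsf{pdg}(\Pi)=G$, then $\Pi(D)$ is a $G$-program. We write $\mathsf{at}(S)$ for the atoms with type in $S\subseteq V$.

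**Lemma 2.1.** *For every $G$ and $b\ge1$ there is a monadic program $\Pi_{G,b}$ with graph $G$ and the following property. Every $G$-program with at most $b$ literals per body and at most $N$ atoms per type equals $\Pi_{G,b}(D)$ for a database with $N$ constants, up to renaming and atoms that occur in no rule.*

*Proof.* For each $v\in V$ and each sequence of $j\le b$ arcs $u_1v,\dots,u_jv$, take a new extensional predicate $e$ and the rule
$$v(X_0)\leftarrow e(X_0,\dots,X_j),L_1,\dots,L_j.$$
Here $L_i$ is $u_i(X_i)$ or its negation, according to the sign of the arc. Number the atoms of each type, and record each ground rule by one fact. ∎

### 2.3 Decomposable Circuits

A *DNNF* is an $\{\wedge,\vee\}$-circuit whose leaves are literals or constants, and in which the inputs of each $\wedge$-gate mention disjoint sets of variables. Its size counts gates and wires. It is *deterministic* if the inputs of each $\vee$-gate are mutually exclusive, and then its models can be counted in polynomial time. Fixing variables and existentially quantifying variables do not increase DNNF size, since both amount to replacing leaves by constants (Darwiche and Marquis 2002).

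We encode $(T,T')$ by the variables "$a\in T$" and "$a\in T'$". A DNNF *for the $\sigma$-models* accepts exactly their encodings.

## 3 Feedback Width

Each semantics specifies which cycles can create choices and which predicates must be examined together.

**Definition 3.1.** Let $V_1$ be the set of vertices on or reachable from an odd cycle of $G$, and let $V_0=V\setminus V_1$. A *positive component* is a strongly connected component of the subgraph of positive arcs. The *source cycles* and the *blocks* of $G$ are given in Table 1. The blocks partition $V$. The *scope* of a block $K$ consists of $K$ and all its in-neighbors.

*Table 1. Source cycles and blocks.*

| Semantics | Source cycles | Blocks |
|---|---|---|
| $\mathsf{sp}$ | all cycles | single vertices |
| $\mathsf{st}$, $\mathsf{ps}$ | cycles with a negative arc | positive components |
| $\mathsf{rg}$ | cycles with a negative arc | positive components in $V_0$, strongly connected components in $V_1$ |

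Odd cycles of $G$ count as sources because a ground cycle can go around them twice.

**Definition 3.2.** For $U\subseteq V$, a vertex is *$U$-live* if, in $G-U$, it lies on or is reachable from a source cycle. The other vertices, including those of $U$, form the *closure* $\mathsf{cl}(U)$.

A *feedback decomposition* is a tree whose nodes $t$ carry a *guard* $U_t\subseteq V$ and a *bag* $B_t\subseteq\mathsf{cl}(U_t)$, such that

- every scope is contained in a bag, and
- the bags containing any given vertex form a subtree.

Its width is $\max_t|U_t|$. The *feedback width* $\mathsf{fw}_\sigma(G)$ is the least width of such a decomposition.

Measuring bags by guards is borrowed from hypertree width (Gottlob et al. 2002). Let $\tau_\sigma(G)$ be the least size of a vertex set meeting all source cycles. A single bag shows that $\mathsf{fw}_\sigma\le\tau_\sigma$.

**Example 3.1.** Take vertices $c$, $y_i$ and $f_{ij}$ for $1\le i\le m$ and $i<j\le m$. Add arcs $c\to y_i$, $y_i\to f_{ij}$ and $y_j\to f_{ij}$, and negative loops on $c$ and each $f_{ij}$. Then $\tau_\sigma=\binom m2+1$, and the treewidth is at least $m-1$. However, $\mathsf{fw}_\sigma\le2$. Use a central bag $\{c,y_1,\dots,y_m\}$ with guard $\{c\}$, and leaves $\{y_i,y_j,f_{ij}\}$ with guards $\{c,f_{ij}\}$.

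**Example 3.2.** Take a ring $p_1\to\dots\to p_m\to p_1$ with $m\ge3$, arcs $c_i\to p_i$, and negative arcs $c_i\to c_i'$ and $c_i'\to c_i$. Put $p_0=p_m$. If the blocks are single vertices, the path of bags $\{p_m,p_{i-1},p_i,c_i,c_i'\}$ has width at most 4, since $c_i'$ can be left out of the guard. If the ring is a block, some bag contains all the $c_i$, and its guard meets $m$ disjoint cycles. This gives two separations.

- If the ring is positive, then $\mathsf{fw}_{\mathsf{sp}}\le4$ and $\mathsf{fw}_{\mathsf{st}}\ge m$.
- If the ring has exactly two negative arcs, all four widths are at most 4. Now add a vertex $o$ with a negative loop and an arc $o\to p_1$. Putting $o$ in the first bag and its guard shows that still $\mathsf{fw}_{\mathsf{st}}=\mathsf{fw}_{\mathsf{ps}}\le4$. But now $\mathsf{fw}_{\mathsf{rg}}\ge m$.

## 4 Upper Bounds

### 4.1 Locality of the Semantics

The following lemma is a form of the splitting and module theorems (Lifschitz and Turner 1994; Oikarinen and Janhunen 2008).

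**Lemma 4.1.** *Let $I$ be an interpretation of a $G$-program.*

1. *If $I$ is stable at $A$, it is stable at every $A'\subseteq A$.*
2. *Let $A_1,\dots,A_m$ partition $A$, with no positive arc from $A_j$ to $A_i$ for $j>i$. If $I$ is stable at each $A_i$, it is stable at $A$.*
3. *Suppose that no cycle of $G[S]$ has a negative arc and that $I$ is stable at $\mathsf{at}(S)$. Then $I$ on $\mathsf{at}(S)$ is computable in polynomial time from its values on the atoms of the in-neighbors of $S$ outside $S$.*

*Proof.* For (1) and (2), let $(X,Y)$ be either $(T',T)$ or $(T,T')$.

(1) Let $Z=F_{A'}(X;Y)$. The set $Y\cap A'$ has the closure property defining $Z$, so $Z\subseteq Y\cap A'$. Then $Z\cup(Y\cap(A\setminus A'))$ has the closure property defining $F_A(X;Y)=Y\cap A$. Hence $Z=Y\cap A'$.

(2) Put $Y^*=F_A(X;Y)\cup(Y\setminus A)$. The argument for (1) gives $Y^*\cap A_i=F_{A_i}(X;Y^*)$. The right side reads $Y^*$ only outside $A$ and on earlier parts. By induction on $i$, $Y^*=Y$.

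(3) Process the strongly connected components of $G[S]$ in topological order. Let $A$ be the set of atoms of one of them. By (1), $I$ is stable at $A$. No negative arc lies inside $A$, so $F_A(T';T)$ and $F_A(T;T')$ depend only on values already known. ∎

Applying (1) and (2) to single atoms shows that, if $A$ contains no positive cycle, stability at $A$ is equivalent to the equations of its atoms.

**Theorem 4.1 (Trinh et al. 2025).** *If $\mathsf{adg}(P)$ has no odd cycle, every regular model of $P$ is two-valued.*

Call $I$ *minimal at* a block $K$ if no $J<_sI$ that differs from $I$ only on $\mathsf{at}(K)$ is stable at $\mathsf{at}(K)$. This depends only on the atoms of the scope of $K$. Related modularity results appear in Eiter et al. (1997).

**Lemma 4.2.** *An interpretation $I$ of a $G$-program is regular iff, for the blocks of $\mathsf{rg}$, it is stable at the atoms of every block, two-valued on every block in $V_0$, and minimal at every block in $V_1$.*

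*Proof.* Order the blocks of $V_0$ topologically for the positive arcs. Follow them by the blocks of $V_1$, ordered topologically for all arcs. No arc goes from $V_1$ to $V_0$. By Lemma 4.1, the first condition says that $I$ is a stable partial model.

Suppose that the three conditions hold and that $J<_sI$ is a stable partial model. Then $J$ and $I$ agree on $\mathsf{at}(V_0)$. At the first block where they differ, they agree on the rest of the scope. This contradicts minimality at that block.

Conversely, let $I$ be regular, and let $A$ be a set of atoms closed under predecessors. We claim that $I|_A$ is regular for the rules with heads in $A$. Otherwise, replace $I|_A$ by a strictly smaller stable partial model of these rules, obtaining $I'<_sI$. On $A$ we have $\Psi(I')=I'$. Elsewhere we have $\Psi(I')\le_s\Psi(I)=I=I'$. Then (†) contradicts the regularity of $I$.

Take $A=\mathsf{at}(V_0)$. An odd ground cycle in $A$ would project to an odd closed walk in $V_0$, which contains an odd cycle. So Theorem 4.1 gives the second condition. For the third, take for $A$ the atoms of all blocks up to and including $K$. Changing $I$ on $\mathsf{at}(K)$ does not affect stability at earlier blocks, so the claim gives minimality at $K$. ∎

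### 4.2 Construction of the Circuit

**Theorem 4.2 (main result).** *Fix a Datalog¬ program $\Pi$ with graph $G$, and let $w=\mathsf{fw}_\sigma(G)$. For every database $D$, the $\sigma$-models of $\Pi(D)$ have a deterministic DNNF of size $O(N3^{wN})$. It can be constructed, and the models counted, in time $9^{wN}|D|^{O(1)}$. The implied constants depend on $\Pi$.*

*Proof.* Being a $\sigma$-model is a conjunction of one condition per block, involving only the atoms of its scope. This holds by definition for $\mathsf{sp}$, by Lemma 4.1 for $\mathsf{st}$ and $\mathsf{ps}$, and by Lemma 4.2 for $\mathsf{rg}$.

Fix a rooted decomposition of width $w$ and a node $t$. The set $S=\mathsf{cl}(U_t)\setminus U_t$ contains no source cycle, and its in-neighbors lie in $\mathsf{cl}(U_t)$. Hence the values of a model on $\mathsf{at}(U_t)$ determine those on $\mathsf{at}(B_t)$ in polynomial time. For $\mathsf{sp}$ this is because $G[S]$ is acyclic, and otherwise it is Lemma 4.1(3). We thus list at most $3^{wN}$ assignments to $\mathsf{at}(B_t)$ that include the restriction of every model.

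Keep the distinct assignments that satisfy the conditions of all blocks whose scope lies in $B_t$, and call them the *rows* of $t$. Only minimality at a block $K$ is not a polynomial-time test. Since $K\setminus U_t$ contains no source cycle, Lemma 4.1 shows that a witness $J$ against minimality is determined by its values on $\mathsf{at}(K\cap U_t)$. So at most $3^{wN}$ candidates per row need to be tried.

An interpretation is a model iff its restriction to every bag is a row. For each row of $t$, create an $\wedge$-gate with the following inputs:

- the literals giving its values on the atoms whose topmost bag is $B_t$;
- for each child $t'$, the $\vee$-gate over the rows of $t'$ that agree with it on $\mathsf{at}(B_t\cap B_{t'})$.

Rows with the same restriction share this $\vee$-gate. The output is the disjunction of the rows of the root. The subtree condition makes the circuit correct and decomposable. Two rows below the same $\vee$-gate differ on an atom whose literals they both list, so the circuit is deterministic. Each row contributes $O(N)$ wires, and matching rows are found by sorting. ∎

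## 5 Lower Bounds

Fix $G$ and $\sigma$ with $w=\mathsf{fw}_\sigma(G)\ge1$. Following the strategy of Marx (2010), we turn the absence of separators into a routing of low congestion, and use it to embed a hard formula. Two new problems arise. A value must be produced on a source cycle and carried along arcs, and both steps consume atoms. Moreover, values entering a block at different predicates must be compared at almost no cost.

### 5.1 Inseparable Sets

**Definition 5.1.** Join two $U$-live vertices when they lie in a common scope. The resulting connected components are the *$U$-components*. A set $W\subseteq V$ with $|W|\le3k+3$ is *$k$-inseparable* if, for every $U$ with $|U|\le k$, some $U$-component contains more than $2|W|/3$ vertices of $W$.

If $U\subseteq U'$, each $U'$-component lies in a $U$-component. We adapt the separator argument of Robertson and Seymour (1995).

**Lemma 5.1.** *If there is no $k$-inseparable set, then $w\le4k+4$.*

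*Proof.* For a $W$-component $\Gamma$, let $\widehat\Gamma$ be the union of the scopes meeting it. Put $\partial\Gamma=\widehat\Gamma\setminus\Gamma$, a subset of $\mathsf{cl}(W)$. We prove the following by induction on $|\Gamma|$: if $|W|\le3k+3$, the scopes meeting $\Gamma$ have a decomposition of width at most $4k+4$, with bags inside $\widehat\Gamma$ and with $\partial\Gamma$ in the root bag.

Choose $U$ witnessing that $W$ is not $k$-inseparable, and choose $v\in\Gamma$. Give the root the guard $Z=W\cup U\cup\{v\}$ and the bag $B=\widehat\Gamma\cap\mathsf{cl}(Z)$, which contains $\partial\Gamma$. The set $\Gamma\setminus B$ is a union of $Z$-components $\Gamma'\subsetneq\Gamma$.

Let $\Delta$ be the $U$-component containing such a $\Gamma'$, and put $W'=U\cup\{v\}\cup(W\cap\Delta)$. Then $|W'|\le3k+3$. In $G-U$, a source cycle together with a path from it to $\Delta$ lies entirely in $\Delta$. Hence a vertex of $\Delta$ is $W'$-live iff it is $Z$-live, and $\Gamma'$ is a $W'$-component.

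Attach to the root the decomposition of each $\Gamma'$ given by induction. A scope meeting $\Gamma$ either meets some $\Gamma'$ or lies in $B$. The subtree condition holds because $\partial\Gamma'\subseteq B$. This completes the induction.

Finally, attach the decompositions of all $\emptyset$-components to a root with bag $\mathsf{cl}(\emptyset)$ and empty guard. ∎

From now on, let $k=\max(0,\lceil w/4\rceil-2)$ and fix a $k$-inseparable set $W$. For $w\ge5$ it exists by Lemma 5.1. For $w\le4$, take a single vertex of a source cycle.

### 5.2 Routing through Source Cycles

A *fractional packing* gives the source cycles weights $y_C\ge0$ with $\sum_{C\ni v}y_C\le1$ for every vertex $v$. Let $\nu^*$ be the largest possible total weight.

**Theorem 5.1 (Even et al. 1998, extending Seymour 1995).** *There is an absolute constant $\kappa$ with the following property. In any digraph, let the source cycles be those containing an arc of a prescribed set. Then some set of at most $\kappa\nu^*\lg\nu^*\lg\lg\nu^*$ vertices meets all of them.*

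Fix a maximum fractional packing $y$ of $G$, with support $\Sigma$. Define capacities $c(v)=1$ for $v\in V$ and $c(C)=y_C$ for $C\in\Sigma$.

**Definition 5.2.** The digraph $G^*$ has two *copies* $x^\uparrow,x^\downarrow$ of each $x\in V\cup\Sigma$, and the arcs

- $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$, for each arc $uv$ of $G$;
- $v^\uparrow\to C^\uparrow\to C^\downarrow\to v^\downarrow$, for $C\in\Sigma$ and $v\in C$;
- the *jumps* $u^\downarrow\to v^\uparrow$, for $u,v$ in a common scope, possibly with $u=v$.

A *link* from $s$ to $t$ is a path from $s^\uparrow$ to $t^\downarrow$. A *cluster* is a set $S\subseteq W$ with $|S|>2|W|/3$, together with one link for each pair in $S\times S$. Its *load* at $x$ is the average number of copies of $x$ on these links.

Reversing a link and exchanging $\uparrow$ with $\downarrow$ gives a link. The jumps cut a link into *forks*. Each fork consists of a cycle $C\in\Sigma$ and two paths of $G$, its *legs*, that start on $C$. Consecutive forks have legs that end in a common scope. Forks are a cyclic analogue of the treks of graphical models (Sullivant et al. 2010).

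**Lemma 5.2.** *There are $\lambda=O(\lg^2w\,\lg\lg w/w)$, with an absolute implied constant, and a probability distribution on clusters whose expected load at every $x\in V\cup\Sigma$ is at most $\lambda c(x)$.*

*Proof.* Put
$$\mu=\max\Bigl(\frac12,\ \frac{k}{(\kappa+1)\lg w\,\lg\lg w}\Bigr),\qquad \gamma=\sum_{j=1}^{|W|}\frac1j,\qquad R=\frac{2\gamma}{\mu},\qquad\lambda=2R.$$
This $\lambda$ has the stated order. Consider lengths $\ell:V\cup\Sigma\to\mathbb R_{\ge0}$ with $\sum_xc(x)\ell(x)=1$, and give both copies of $x$ the length $\ell(x)$. There are finitely many clusters. By the minimax theorem, it suffices to find, for each such $\ell$, a cluster whose links all have length at most $\lambda$.

**Step 1: a cheap cut.** We use the random partition of Calinescu et al. (2005). For $z\in W$ and a node $a$ of $G^*$, let $d(z,a)$ be the least length of a path from $z^\uparrow$ to $a$, not counting $a$. Choose independently a uniform $\rho\in[0,R)$ and a uniform ordering of $W$. A node $a$ is *claimed* by the first $z$ with $d(z,a)\le\rho$, if there is one. It is *cut* if moreover $\rho<d(z,a)+\ell(a)$.

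List $W$ by increasing $d(z,a)$. The $j$th element can claim and cut $a$ only if $\rho$ falls in an interval of length $\ell(a)$ and that element precedes the previous $j-1$ in the random order. So $a$ is cut with probability at most $\gamma\ell(a)/R$. Let $Z\subseteq V\cup\Sigma$ consist of the elements with a cut copy. Then $\mathbb E\,c(Z)\le2\gamma/R=\mu$. Fix an outcome with $c(Z)\le\mu$.

**Step 2: the remaining cycles.** Put $U_1=Z\cap V$. Call a vertex *fed* if, in $G-U_1$, it lies on or is reachable from a vertex of a cycle in $\Sigma\setminus Z$. Let $X$ be the set of vertices that are neither fed nor in $U_1$.

The cycles of $\Sigma\setminus Z$ avoid $X$. Thus any fractional packing of $G[X]$ can be added to the restriction of $y$ to $\Sigma\setminus Z$. Since $y$ is maximum,
$$\nu^*(G[X])\le c(Z\cap\Sigma)\le\mu.$$
Let $U_2$ be a smallest set meeting the source cycles of $G[X]$, and put $U=U_1\cup U_2$. If $\mu=1/2$, then $U$ is empty. Otherwise Theorem 5.1 gives $|U|\le\mu+\kappa\mu\lg w\lg\lg w\le k$. Every source cycle of $G-U$ contains a fed vertex, so every $U$-live vertex is fed.

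**Step 3: the cluster.** Since $W$ is $k$-inseparable, some $U$-component contains a set $S\subseteq W$ with $|S|>2|W|/3$. For each fed vertex $v$ there is a path of uncut nodes from $v^\uparrow$ to $v^\downarrow$. Together with the jumps, these paths put all copies of vertices of $S$ in one strongly connected component of the uncut part of $G^*$.

If an uncut node is claimed by $z$, its out-neighbors are claimed by $z$ or by earlier elements. Also, $s^\uparrow$ is claimed for every $s\in W$. Hence all nodes of this component are claimed by the same $z$. As they are uncut, each $s\in S$ has a link from $z$ of length at most $R$. For $s,t\in S$, reverse the link to $s$, take the jump $z^\downarrow\to z^\uparrow$, and follow the link to $t$. This walk contains a link of length at most $2R$. ∎

### 5.3 Comparing Values inside a Block

We now build pieces of $G$-programs. A *test* prescribes the value of one atom.

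A *bit at* $u$ is an ordered pair $(a,a')$ of atoms of type $u$. It *holds* $\alpha\in\{0,1\}$ if their values are $(\alpha,1-\alpha)$. Along any arc leaving $u$, a rule can ask for either value with one literal. It uses $a$ or $a'$ if the arc is positive, and their negations if it is negative.

To *relay* an atom $a$ along a nonempty walk ending at $v$, create an atom for each internal position, defined from its predecessor by a one-literal rule. This provides a literal $\hat a$ that rules for atoms of type $v$ may use. Its value is that of $a$ if the walk is even, and its negation if the walk is odd.

For $\sigma=\mathsf{rg}$ only, we also provide an undefined literal $\iota_p$ for each $p\in V_1$. Take one ground copy of an odd cycle that reaches $p$, with one-literal rules, and relay one of its atoms to $p$. The equations force all these atoms to be $\star$.

The next lemma compares $\beta$ bits using $o(\beta)$ atoms per type, by encoding them as an order of derivation. Derivation orders are also the source of hardness in Hecher (2022).

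**Lemma 5.3.** *Let $u$ and $u'$ have arcs into the same block, and let $h!\ge2^\beta$. Given $\beta$ bits at $u$ and $\beta$ bits at $u'$, there is a comparator, consisting of at most $4h$ new atoms per type, rules for them with at most $2\beta+h+1$ body literals, and tests. It has the following properties in any $G$-program whose other rules do not mention its atoms. Suppose that the bits hold $\xi$ and $\eta$.*

1. *If a $\sigma$-model passes the tests, then $\xi=\eta$.*
2. *If $\xi=\eta$ and any literal $\iota_p$ used is undefined, the comparator's equations have a unique solution. It passes the tests, is stable at the comparator's atoms, and is two-valued unless $\sigma=\mathsf{rg}$.*

*Proof.* Let the arcs be $u\to p$ and $u'\to q$. For $\theta\in\{0,1\}^\beta$, write $[\xi=\theta]$ and $[\eta=\theta]$ for the conjunctions that read the bits along these arcs. Assign distinct linear orders $<_\theta$ of $\{1,\dots,h\}$ to the words $\theta$.

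**Case 1: $p=q$.** Use one atom of type $p$, with a rule with body $[\xi=\theta],[\eta=\theta]$ for each $\theta$. Test that it is true. This is the only case for $\mathsf{sp}$.

**Case 2: $p\ne q$ lie in one positive component.** Create atoms $p_1,\dots,p_h$ of type $p$ and $q_1,\dots,q_h$ of type $q$. Relay them along positive paths from $p$ to $q$ and from $q$ to $p$, respectively. For all $\theta$ and $i$, add
$$p_i\leftarrow[\xi=\theta],\ \{\hat q_j:j<_\theta i\},\qquad q_i\leftarrow[\eta=\theta],\ \{\hat p_j:j\le_\theta i\}.\tag{1}$$
Test that all $p_i$ are true.

If $\xi=\eta$, all atoms are derived in turn along the common order, and the equations force the same values. If $\xi\ne\eta$, there are $i,j$ with $j<_\xi i$ and $i<_\eta j$. The only applicable rule for $p_i$ then needs $q_j$, and the only applicable rule for $q_j$ needs $p_i$. Neither can be derived, so a test fails.

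**Case 3: otherwise.** Then $\sigma=\mathsf{rg}$, and the block is a strongly connected component in $V_1$. Take paths $L$ from $p$ to $q$ and $L'$ from $q$ to $p$. If their parities differ, replace $L$ by the walk $LL'L$. The parities now agree, and at least one of the two walks has a negative arc.

Relay along these walks and use the rules (1), adding $\iota_p$ to the body of every rule for $p_i$. If the common parity is odd, replace each rule for $q_i$ by the separate rules $q_i\leftarrow[\eta=\theta],\hat p_j$ for $j\le_\theta i$. Test that all $p_i$ are $\star$.

The comparator has no positive ground cycle, so stability at its atoms is equivalent to its equations. For either parity, $\hat q_j$ has the value $\bigwedge_{l\le_\eta j}p_l$. The equations therefore reduce to
$$p_i=\star\wedge\bigwedge_{j<_\xi i}\ \bigwedge_{l\le_\eta j}p_l.\tag{2}$$
If $\xi=\eta$, induction along the common order shows that all $p_i$ are $\star$.

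Suppose that $\xi\ne\eta$ and a regular model passes the tests. Then all atoms of the comparator are $\star$. With $i,j$ as in Case 2, $p_i$ occurs on the right side of its own equation. Set to $0$ every $p_l$ that depends on $p_i$ in (2), directly or transitively, and leave the others $\star$. This is another solution of (2). Extend it to the comparator and leave the rest of the model unchanged. By Lemma 4.1, the result is a strictly smaller stable partial model, a contradiction.

In Cases 2 and 3 the walks consist of at most four paths, which gives the bound $4h$. ∎

### 5.4 The Hard Program

For an undirected graph $H$, let $\varphi_H=\bigwedge_{xx'\in E(H)}(x\vee x')$.

**Theorem 5.2 (Bova et al. 2014).** *There are $\varepsilon>0$ and arbitrarily large graphs $H$, with all degrees between 1 and 3, such that every DNNF for $\varphi_H$ has size at least $2^{\varepsilon|V(H)|}$.*

**Theorem 5.3 (main result).** *There is an absolute constant $\delta>0$ with the following property. For every signed digraph $G$ and every $\sigma\in\{\mathsf{sp},\mathsf{st},\mathsf{ps},\mathsf{rg}\}$, put $w=\mathsf{fw}_\sigma(G)$. There are a monadic program $\Pi$ with $\mathsf{pdg}(\Pi)=G$ and, for infinitely many $N$, a database $D$ with $N$ constants, such that every DNNF for the $\sigma$-models of $\Pi(D)$ has size at least*
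$$2^{\delta wN/(\lg^2w\,\lg\lg w)}.$$

*Proof.* The case $w=0$ is trivial. Otherwise take $H$ from Theorem 5.2, with $n$ vertices and $n$ large in terms of $G$.

**Step 1: routing.** Independently for each vertex $x$ of $H$, draw a cluster from Lemma 5.2, with set $S_x$, and a uniform $s_x\in S_x$. Independently for each edge $e=xx'$, draw a uniform ordering of $W$, and let $z_e$ be the first element of $S_x\cap S_{x'}$. For each incidence $(x,e)$, select the link from $s_x$ to $z_e$ in the cluster of $x$.

We have $|S_x\cap S_{x'}|>|S_x|/3$. So, given the clusters, $(s_x,z_e)$ is uniform on at least a third of $S_x\times S_x$. Each selected link therefore contains, in expectation, at most $3\lambda c(a)$ copies of any $a\in V\cup\Sigma$.

For $v\in V$, let $M_v$ count the copies of $v$ and of cycles through $v$ on all selected links. There are at most $3n$ links and $\sum_{C\ni v}y_C\le1$, so $\mathbb EM_v\le18\lambda n$. Each link contributes $O_G(1)$ and is independent of all but boundedly many others. Hence $M_v$ has variance $O_G(n)$. By Chebyshev's inequality, we may fix an outcome with $M_v\le19\lambda n$ for all $v$.

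**Step 2: forks.** For each fork of each selected link, with cycle $C$, create two fresh ground cycles. Each goes twice around $C$, using one-literal rules. Each is even, so its equations have two complementary two-valued solutions and the all-$\star$ solution.

Choose corresponding atoms $a,a'$ on the two ground cycles, and let $L,L'$ be the literals that read them along the next arc of $C$. Add
$$g\leftarrow L,L';\qquad g'\leftarrow L;\qquad g'\leftarrow L',$$
and test $g=0$ and $g'=1$. These tests hold exactly when the two ground cycles are two-valued and complementary. Call the value of $a$ the *value of the fork*. Suitably ordered pairs of corresponding atoms are then bits holding this value at every vertex of $C$. Copy these bits along both legs, using two new atoms per step.

**Step 3: clauses.** For $e=xx'$, the last forks of its two links both have a leg ending at $z_e$. Each therefore has a bit at an in-neighbor of $z_e$, on the leg or on the cycle. Add an atom of type $z_e$ computing the disjunction of the two values, and test that it is true.

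Steps 2 and 3 use at most $3M_v\le57\lambda n$ atoms of each type $v$.

**Step 4: equalities.** We require equal values for consecutive forks of a link, and for the first forks of all links of the same vertex $x$. There are at most $\kappa_Gn$ requirements, where $\kappa_G$ depends only on $G$.

In each requirement, the two forks have legs ending in the scope of one block $K$. Stepping back along one arc if necessary, they have bits at vertices $u,u'$ with arcs into $K$. Group the requirements by $(u,u',K)$. Split each group into batches of size $\beta$, filling the last batch by repetition, and add a comparator for each batch. For $\sigma=\mathsf{rg}$, also add the literals $\iota_p$.

Let $h$ be least with $h!\ge2^\beta$. This step uses at most $4h\kappa_Gn/\beta+O_{G,\beta}(1)$ atoms per type. Since $h/\beta\to0$, we can fix $\beta$, independently of $n$, with $4h\kappa_G/\beta\le\lambda$.

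The resulting $G$-program $Q$ has at most $N=\lfloor60\lambda n\rfloor$ atoms per type. Its rule length is bounded independently of $n$. By Lemma 2.1, it is $\Pi(D)$ for one fixed monadic program $\Pi$.

**Step 5: correctness.** For each vertex $x$ of $H$, let $a_x$ be the atom giving the value of one of its forks. Consider a $\sigma$-model that passes all tests. By Step 2 and Lemma 5.3(1), all forks of $x$ have the Boolean value of $a_x$. By Step 3, these values satisfy $\varphi_H$.

Conversely, take a satisfying assignment of $\varphi_H$, and set the ground cycles of Step 2 so that each fork of $x$ has the value of $x$. By Lemma 5.3(2), this extends to a unique solution $I$ of all equations, and $I$ passes all tests.

- For $\mathsf{sp}$, $I$ is two-valued, so it is a supported model.
- Otherwise source cycles have a negative arc, so $Q$ has no positive cycle outside the comparators. Lemmas 4.1 and 5.3(2) show that $I$ is a stable partial model. For $\mathsf{st}$ and $\mathsf{ps}$ it is two-valued.
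- For $\mathsf{rg}$, any stable partial model below $I$ agrees with it on the ground cycles of Step 2, and so equals $I$. Thus $I$ is regular.

Now take a DNNF for the $\sigma$-models. Fix the variables of the tested atoms, and existentially quantify all remaining variables except "$a_x\in T$" for $x\in V(H)$. The result is a DNNF for $\varphi_H$. Hence the original size is at least $2^{\varepsilon n}\ge2^{\varepsilon N/(60\lambda)}$, and Lemma 5.2 gives the bound. ∎

**Corollary 5.1.** *Let $\mathcal G$ be a class of signed digraphs and let $\sigma$ be one of the four semantics. The following are equivalent.*

1. *The width $\mathsf{fw}_\sigma$ is bounded on $\mathcal G$.*
2. *There is $c$ such that, for every program $\Pi$ with graph in $\mathcal G$, the $\sigma$-models of $\Pi(D)$ have DNNFs of size $O_\Pi(c^N)$.*

*Proof.* Combine Theorems 4.2 and 5.3. ∎

**Remark 5.1.** Existential quantification is free, so Theorem 5.3 also covers circuits with auxiliary variables. It therefore bounds the running time of any method that encodes the models in propositional logic and compiles the encoding into a DNNF. It is not a lower bound for arbitrary algorithms.

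## 6 Number of Models and Feedback Vertex Sets

We first prove Conjecture 4.3 of Trinh et al. (2025), who established it for tight programs. Positive cycles need not be met.

**Theorem 6.1.** *Let $P$ be a ground program. If $U$ meets every even cycle of $\mathsf{adg}(P)$ that has a negative arc, then $P$ has at most $2^{|U|}$ regular models.*

*Proof.* Let $(T,T')$ and $(S,S')$ be distinct regular models. Put $\Delta_1=T\setminus S'$ and $\Delta_0=S\setminus T'$. These sets are disjoint.

If both are empty, $I=(T\cup S,T'\cap S')$ is the greatest interpretation below both models. Monotonicity gives $\Psi(I)\le_sI$. Then (†) gives a stable partial model below both, which is impossible.

For $a\in\Delta_1=F(T')\setminus F(S)$, consider a rule that first derives $a$ in $F(T')$. It does not derive $a$ in $F(S)$. So it has either a negative body atom in $\Delta_0$, or a positive body atom in $\Delta_1$ that was derived earlier. The symmetric statement holds for $\Delta_0$.

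Following these predecessors gives a cycle in $\Delta_0\cup\Delta_1$. Its negative arcs are exactly those between the two sets, so it is even. It has a negative arc, because derivation times decrease along the positive steps. Thus it meets $U$, and the two models have opposite Boolean values on an atom of $U$. The regular models therefore define pairwise disjoint nonempty subcubes of $\{0,1\}^U$. ∎

**Corollary 6.1.** *Let $\tau=\tau_\sigma(G)$. A program with graph $G$ has at most $2^{\tau N}$ $\sigma$-models for $\sigma\in\{\mathsf{sp},\mathsf{st},\mathsf{rg}\}$, and at most $3^{\tau N}$ for $\sigma=\mathsf{ps}$. Some monadic program with graph $G$ has $2^{\Omega(\tau N/(\lg\tau\lg\lg\tau))}$ $\sigma$-models on a suitable database, for every large $N$.*

*Proof.* Let $U$ be a smallest set meeting all source cycles. Then $\mathsf{cl}(U)=V$, so a model is determined by its values on $\mathsf{at}(U)$. For $\mathsf{rg}$, every ground cycle with a negative arc meets $\mathsf{at}(U)$, and Theorem 6.1 applies.

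For the lower bound, take a maximum fractional packing $y$. For each $C$, create $\lfloor y_CN/2\rfloor$ disjoint ground cycles going twice around $C$. This uses at most $N$ atoms per type and gives at least $2^{\nu^*N/2-O_G(1)}$ two-valued $\sigma$-models. Apply Lemma 2.1, Theorem 5.1, and $\nu^*\le\tau$. ∎

## 7 Conclusion

For every predicate dependency graph, the feedback number determines the worst-case exponent of the number of models, and the feedback width determines that of their DNNF size. Both statements hold up to polylogarithmic factors. The first parameter is the same for stable and regular models. The second can differ without bound, because minimizing undefinedness makes each strongly connected component downstream of an odd cycle act as a single block.

Three questions remain. Can the polylogarithmic gap in Theorem 5.3 be removed? Which width is correct when the rule length is bounded independently of the graph? Finally, is there an analogous classification for atom dependency graphs, where each vertex carries a single truth value?

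## References

- Amarilli, A., Capelli, F., Monet, M. and Senellart, P. 2020. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64.
- Aracena, J. 2008. Maximum number of fixed points in regulatory Boolean networks. *Bull. Math. Biol.* 70.
- Berkholz, C. and Vinall-Smeeth, H. 2023. A dichotomy for succinct representations of homomorphisms. *ICALP*.
- Bova, S., Capelli, F., Mengel, S. and Slivovsky, F. 2014. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.
- Calinescu, G., Karloff, H. and Rabani, Y. 2005. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.
- Darwiche, A. 2020. An advance on variable elimination with applications to tensor-based computation. *ECAI*.
- Darwiche, A. and Marquis, P. 2002. A knowledge compilation map. *J. Artif. Intell. Res.* 17.
- Denecker, M., Marek, V. and Truszczyński, M. 2000. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*.
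- Dvořák, W., Hecher, M., König, M., Schidler, A., Szeider, S. and Woltran, S. 2022. Tractable abstract argumentation via backdoor-treewidth. *AAAI*.
- Eiter, T., Hecher, M. and Kiesel, R. 2024. aspmc: New frontiers of algebraic answer set counting. *Artif. Intell.* 330.
- Eiter, T., Leone, N. and Saccà, D. 1997. On the partial semantics for disjunctive deductive databases. *Ann. Math. Artif. Intell.* 19.
- Even, G., Naor, J., Schieber, B. and Sudan, M. 1998. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20.
- Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods Log. Comput. Sci.* 1.
- Fichte, J. K. and Szeider, S. 2015. Backdoors to tractable answer set programming. *Artif. Intell.* 220.
- Gottlob, G., Leone, N. and Scarcello, F. 2002. Hypertree decompositions and tractable queries. *J. Comput. Syst. Sci.* 64.
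- Hecher, M. 2022. Treewidth-aware reductions of normal ASP to SAT: Is normal ASP harder than SAT after all? *Artif. Intell.* 304.
- Lifschitz, V. and Turner, H. 1994. Splitting a logic program. *ICLP*.
- Lin, F. and Zhao, X. 2004. On odd and even cycles in normal logic programs. *AAAI*.
- Marx, D. 2010. Can you beat treewidth? *Theory Comput.* 6.
- Oikarinen, E. and Janhunen, T. 2008. Achieving compositionality of the stable model semantics for smodels programs. *Theory Pract. Log. Program.* 8.
- Papadimitriou, C. H. and Yannakakis, M. 1997. Tie-breaking semantics and structural totality. *J. Comput. Syst. Sci.* 54.
- Przymusinski, T. 1990. The well-founded semantics coincides with the three-valued stable semantics. *Fundam. Inform.* 13.
- Richard, A. 2009. Positive circuits and maximal number of fixed points in discrete dynamical systems. *Discrete Appl. Math.* 157.
- Robertson, N. and Seymour, P. D. 1995. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory B* 63.
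- Seymour, P. D. 1995. Packing directed circuits fractionally. *Combinatorica* 15.
- Sullivant, S., Talaska, K. and Draisma, J. 2010. Trek separation for Gaussian graphical models. *Ann. Statist.* 38.
- Trinh, V.-G., Benhamou, B., Soliman, S. and Fages, F. 2025. On the Boolean network theory of Datalog¬. arXiv:2504.15417.
- You, J.-H. and Yuan, L. Y. 1994. A three-valued semantics for deductive databases and logic programs. *J. Comput. Syst. Sci.* 49.
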